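# How Slow Can λ-Contracting Protocols Be? Worst-Case Runtimes for Disoriented Robots with Limited Visibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study oblivious, disoriented robots with limited visibility in $\mathbb R^d$, $d\ge2$. Castenow et al. (OPODIS 2022) introduced the class of $\lambda$-contracting protocols. They showed that its *collapsing* members, which merge robots that share a small neighborhood, gather a swarm of diameter $\Delta$ in $O(\Delta^2/\lambda^3)$ synchronous rounds, and they suggested that this bound can be improved. We prove that the worst case over these protocols is $\Theta(\Delta^2/\lambda^2)$ for $\lambda\le 1/(4\sqrt{d+1})$, and that the class is empty for $\lambda>\sqrt{2/(d+1)}$.

Collision-free protocols cannot be collapsing, so we also analyze the class without this property. Fix $d$ and a sufficiently small $\lambda$, and let the viewing range exceed the connectivity range by $\tau$. For $\tau=0$, the worst-case number of synchronous rounds needed to reach diameter $1$ is $\Theta(\Delta^2)$ in the plane, but $\Theta(\Delta^2\log\Delta)$ for $d\ge3$. Under the semi-synchronous scheduler, the worst case is $\Theta(\Delta^2/\tau)$ epochs for $d\ge3$, $0<\tau\le2/3$ and large $\Delta$. For $\tau=0$ it is unbounded, even for seven robots in the plane. Our lower bounds exhibit slow members of the class. They do not apply to every protocol.

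## 1 Introduction

Suppose that a large swarm of simple robots is scattered over $\mathbb R^d$ and has to come together. In the Gathering problem, all robots must meet in one point. In Near-Gathering, they must get close enough to see each other without ever sharing a position. Each robot observes only its close surroundings and has no memory, so progress must come from a local geometric rule.

Castenow, Harbig, Jung, Kling, Knollmann and Meyer auf der Heide [4] isolated such a rule. In a *$\lambda$-contracting* protocol, a robot moves to the midpoint of a segment inside the convex hull of its neighborhood. The length of the segment is $\lambda$ times the diameter of that hull. Their $O(\Delta^2)$ bounds combine this rule with one of two further assumptions. For Gathering, the protocol is *collapsing*. For Near-Gathering, the swarm is *well-connected*: robots see a constant $\tau>0$ farther than connectivity requires.

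We ask what the rule guarantees, with and without these assumptions. Both assumptions turn out to affect the order of the runtime, and the plane behaves differently from higher dimensions.

**Robot Model.** We use the $\mathcal{OBLOT}$ model as in [4]. Robots are anonymous, deterministic points without memory, multiplicity detection or a common coordinate system. An active robot maps its snapshot to a target point and reaches that point in the same round. Any such map is a protocol. In FSYNC, all robots are active in every round. In SSYNC, a fair adversary selects the active robots, and time is counted in *epochs*, consecutive minimal intervals in which every robot is active at least once.

**Results in a Nutshell.** With collapsing, the exponent of $1/\lambda$ in the runtime drops from three to two, and no further. Without collapsing, and for small fixed $\lambda$, a small $\tau$ costs nothing in the plane under FSYNC. For $d\ge3$ it costs a logarithmic factor under FSYNC and a factor $1/\tau$ under SSYNC.

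### 1.1 Related Work

**Possibilities & Impossibilities.** Ando et al. [2] introduced Go-To-The-Center (GtC), in which robots approach the center of the smallest ball enclosing their neighborhood. It gathers in FSYNC and converges in SSYNC, where exact gathering is impossible for our robots [12]. Near-Gathering from well-connected configurations was solved with partial compass agreement in [11] and for disoriented robots in [4]. Other work treats convergence under bounded asynchrony [9] and Near-Gathering that preserves symmetries [8].

**Runtimes.** Degener et al. [6] proved a tight quadratic bound for GtC by following the global enclosing circle, with regular polygons as hard instances. Braun et al. [3] extended it to three dimensions. To our knowledge, the best bounds for the $\lambda$-contracting class are those of [4]:

- at most $256\pi\Delta^2/\lambda^3+1$ rounds for collapsing protocols;
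- a stated bound of $32\pi\Delta^2/(\lambda^2\tau)$ epochs for well-connected swarms;
- a lower bound of $\Omega(\Delta^2)$ that involves neither $\lambda$ nor $\tau$.

**Techniques.** Following an averaging process backwards with one or two random walks is a standard duality; see [1]. Midpoints of segments in a convex set also drive the game of Kohn and Serfaty [10]. Our protocols preserve connectivity with the limit circles of [2], enforced only on the relative neighborhood graph, an idea of Cortés et al. [5]. Our first example uses the Go-To-The-Middle rule of [7].

### 1.2 Our Contribution & Outline

The table shows the worst case over all $\lambda$-contracting protocols for large $\Delta$. The first row counts the time to gather and assumes $\lambda\le1/(4\sqrt{d+1})$. The other rows count the time to reach diameter $1$ for fixed $\lambda\le\lambda_0/\sqrt d$, where $\lambda_0$ is a very small absolute constant. The upper bounds hold for all $\lambda$.

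| Setting | Dimension | Worst case |
|---|---|---|
| FSYNC, collapsing, $\tau=0$ | $d\ge2$ | $\Theta(\Delta^2/\lambda^2)$ |
| FSYNC, $0\le\tau\le2/3$ | $d=2$ | $\Theta(\Delta^2)$ |
| FSYNC, $0\le\tau\le2/3$ | $d\ge3$ | $\Theta(\Delta^2\log(2+\min\{\Delta,1/\tau\}))$ |
| SSYNC, $0<\tau\le2/3$ | $d\ge3$ | $\Theta(\Delta^2/\tau)$ |
| SSYNC, $\tau=0$ | $d\ge2$ | unbounded |

**Gathering.** The first row answers the first question in the conclusion of [4], up to a constant factor. We also show that the largest feasible $\lambda$ is $\Theta(1/\sqrt d)$. Hence the claim in [4] that GtC is $\sqrt2/16$-contracting in every dimension fails for $d\ge256$. Our analysis restores the dimension-free runtime that was derived from this claim.

**Near-Gathering.** The other rows delimit the contraction argument behind the Near-Gathering protocols of [4]. The SSYNC bound stated there has the optimal dependence on $\tau$ for $d\ge3$. Its proof, however, treats the height of a spherical cap as linear in its width. The height is quadratic, so that argument gives only $O(\Delta^2/(\lambda^2\tau^2))$. We prove the stated order by a different method.

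The protocols in the last three rows are tailored to hard executions. They limit what follows from being $\lambda$-contracting, and we do not claim that the specific protocols of [4] are this slow.

**Outline.** Section 2 fixes the notation. Section 3 treats collapsing protocols, Section 4 treats general ones, and Section 5 lists open questions. Complete proofs are in Appendices A and B.

## 2 Notation

Let $d\ge2$. The connectivity range is $1$ and the viewing range is $1+\tau$, where $0\le\tau\le2/3$ and $1/0=\infty$. A swarm is *connected* if the graph of pairs at distance at most $1$ is connected. Initial configurations are always connected.

Round $t$ leads from time $t$ to time $t+1$. Robot $r_i$ has position $p_i(t)$ and sees the set $N_i(t)$, which includes $r_i$. This set has diameter $\mathrm{diam}_i(t)$. The swarm has diameter $\mathrm{diam}(t)$, and $\Delta=\mathrm{diam}(0)$. Its smallest enclosing ball (SEB) has radius $R(t)$. Jung's theorem gives $R(0)^2\le\Delta^2/2$.

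The *depth* of a point $x$ in a ball with center $z$ and radius $\rho$ is $D(x)=\rho^2-|x-z|^2$. If a random point $Y$ has mean $x$, then
$$D(x)=\mathbb E\,D(Y)+\mathbb E|Y-x|^2.\tag{1}$$

**Discrete Protocols.** We recall the definitions of [4]. A point is *$\lambda$-centered* in a polytope $Q$ if it bisects a segment in $Q$ of length $\lambda\cdot\mathrm{diam}(Q)$. A protocol is *$\lambda$-contracting* if:

- it keeps the swarm connected under the scheduler in question;
- it is *invariant*, that is, it commutes with isometries;
- every target is $\lambda$-centered in the convex hull of the robot's neighborhood.

A protocol is *collapsing* if robots that share a neighborhood of diameter at most $1/2$ have the same target. A *$\lambda$-contracting gathering protocol* has both properties.

**Safe Moves.** All our examples maintain connectivity in the same way.

**Definition 1.** An *edge* is a pair of robots at a distance $\ell\in(0,1]$. Its *limit ball* has radius $1/2$ and is centered at its midpoint. A *witness* is a robot at distance less than $\ell$ from both endpoints. An edge without a witness is *essential*. A move is *safe* if its target lies in the limit balls of all essential edges of the moving robot.

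Whether a move is safe depends only on the robot's snapshot.

**Lemma 2.** *Safe moves to points of the local convex hulls preserve connectivity in FSYNC and SSYNC.*

**Lemma 3.** *Let $\alpha=1/(2\sqrt{d+1})$, and let $c$ be the center of the SEB of a polytope $Q\subset\mathbb R^d$. For $p\in Q$ and $0<\theta\le1$, the point $(1-\theta)p+\theta c$ is $\theta\alpha$-centered in $Q$.*

## 3 Tight Bounds for Gathering Protocols

The theorems of this section assume FSYNC and $\tau=0$.

### 3.1 Slow λ-contracting Protocols

**Theorem 4.** *For $\lambda\le1/(4\sqrt{d+1})$, there is a $\lambda$-contracting gathering protocol that needs $\Omega(\Delta^2/\lambda^2)$ rounds on instances with arbitrarily large $\Delta$. The hidden constant is absolute. For $\lambda>\sqrt{2/(d+1)}$, no $\lambda$-contracting protocol exists in $\mathbb R^d$.*

The hard instance is a regular polygon with side length $\Theta(\lambda)$. A robot may move to the midpoint of the two adjacent vertices, which gains a depth of only $\Theta(\lambda^2)$.

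### 3.2 Analysis by Backward Walks

**Theorem 5.** *In every dimension, every $\lambda$-contracting gathering protocol gathers within $130(8\Delta^2+1)/\lambda^2$ rounds.*

**High-Level Description.** The third factor $1/\lambda$ in [4] comes from robots with small neighborhoods. We amortize over $\Theta(1/\lambda^2)$ rounds instead of analyzing two rounds at a time. Since every target is an average of earlier positions, a random walk can trace a position back in time. The variance of this walk is a lower bound on the depth gained. Two independent walks that are close but distinct cannot both pass through small neighborhoods, because collapsing would make them coincide. Two walks that coincide separate with probability at least $\lambda/2$.

**Detailed Analysis.** The following setup applies to both schedulers and all $\tau$. Let $r_i$ be active in round $t$. Choose a uniformly random endpoint of the segment centered at its target. Write this endpoint as a convex combination of neighbors, and sample a neighbor accordingly. By Jensen's inequality, the position $Y$ of this neighbor satisfies
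$$\mathbb EY=p_i(t+1),\qquad \mathbb E|Y-p_i(t+1)|\ge\lambda\,\mathrm{diam}_i(t)/2.\tag{2}$$

Fix a *block* of times $t_0<t_1$, and measure depth in the SEB at time $t_0$. A *walk* starts at time $t_1$ on a fixed robot with position $o$. Going from time $t+1$ to time $t$, it stays on its robot if that robot is inactive in round $t$. Otherwise it steps to a neighbor sampled as above. Its position $X_t$ is a martingale in reversed time. Let $X'_t$ be an independent copy, and put $Z_t=X_t-X'_t$.

**Lemma 6.** *For $t_0\le t\le t_1$,*
$$D(o)=\mathbb E\,D(X_t)+\mathbb E|X_t-o|^2\ge\tfrac12\,\mathbb E|Z_t|^2.$$
*If all robots have depth at least $c$ at time $t_1$, then $R(t_1)^2\le R(t_0)^2-c$.*

**Lemma 7.** *Condition on both walks down to time $t+1$, and suppose that at least one of their robots is active in round $t$. Let $w$ be the largest local diameter of an active one among these robots.*

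*(a) $\mathbb E|Z_t-Z_{t+1}|\ge\lambda w/2$.*

*(b) If $|Z_{t+1}|\le1/2$ and $w\le1/4$, the active ones have the same neighborhood. Its convex hull contains $X_{t+1},X'_{t+1},X_t$ and $X'_t$.*

The proof of Theorem 5 uses $\lambda$-centeredness only through (2). This recovers the runtime claimed for GtC in [4].

**Corollary 8.** *GtC gathers in $O(\Delta^2+1)$ rounds, with a constant independent of $d$.*

## 4 Protocols Without Collapsing

We now drop the collapsing property. In the lower bounds below, $\lambda_0>0$ and the constants hidden in $\Omega(\cdot)$ are absolute. Put $\Lambda=\log(2+\min\{\Delta,1/\tau\})$.

**Theorem 9 (FSYNC).** *Let $0\le\tau\le2/3$.*

*(a) For $d\ge3$ and $\lambda\le\lambda_0/\sqrt d$, some $\lambda$-contracting protocol needs $\Omega(\Delta^2\Lambda)$ rounds to reach diameter $1$, on instances with arbitrarily large $\Delta$.*

*(b) Every $\lambda$-contracting protocol reaches diameter at most $1$ within $O(\Delta^2\Lambda)$ rounds, and within $O(\Delta^2)$ rounds if $d=2$. The constants depend only on $\lambda$.*

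**Theorem 10 (SSYNC).**

*(a) For $d\ge3$, $\lambda\le\lambda_0/\sqrt d$ and $0<\tau\le2/3$, some $\lambda$-contracting protocol needs $\Omega(\Delta^2/\tau)$ epochs to reach diameter $1$, on instances with arbitrarily large $\Delta$.*

*(b) For $0<\tau\le2/3$, every $\lambda$-contracting protocol reaches diameter at most $\tau$ within $\lceil60/(\lambda^2\tau)\rceil(8\Delta^2+1)$ epochs.*

*(c) For $d\ge2$, $\lambda\le\lambda_0/\sqrt d$ and $\tau=0$, some $\lambda$-contracting protocol has executions with seven robots and $\Delta<2$ in which the diameter exceeds $1$ for arbitrarily many epochs.*

### 4.1 From Executions to Protocols

We first design slow executions and then find an oblivious protocol that follows them.

**Definition 11.** A *script* is a finite sequence of rounds with more than two robots, which always occupy distinct positions. Initially, the graph of pairs at distance less than $1$ is connected. Each active robot $r_i$ moves to a prescribed convex combination of robots at distance less than $1$ from it. Every move satisfies two conditions.

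- **(S1)** Two robots $r_a,r_b$ both have weight at least $\omega$, where $2\omega|p_a(t)-p_b(t)|>\lambda\,\mathrm{diam}_i(t)$.
- **(S2)** Every edge of $r_i$ has a witness or contains the target in the interior of its limit ball.

**Lemma 12.** *Fix $\tau$ and $\lambda\le1/(40\sqrt d)$. For any countable family of scripts, there is one $\lambda$-contracting protocol, making only safe moves, that executes an arbitrarily small perturbation of each script under its schedule.*

### 4.2 Proof Summary and Intuition

**The Scaffold.** We cover a large sphere with a dense net of robots and cut holes into it at constant spacing. Each hole contains a tiny *cluster*, attached to the net by *tether* robots at distance almost $1$. The net can hang on the clusters at bounded depth for any length of time. The sphere therefore shrinks only as fast as the clusters sink.

**Synchronous Clusters.** Two cluster robots stay just out of sight of the tethers. They approach each other geometrically for $\Theta(\Lambda)$ rounds and hardly sink. One further round restores their distance at constant cost in depth. They are separated in a direction perpendicular to both the tethers and the radius, which requires three dimensions.

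**Semi-Synchronous Clusters.** Here the tether walks around a cluster of two robots and loses sight of each in turn. One robot leaves the cluster and returns, unobserved, to a distance $\Theta(\tau)$ from the other. The other is activated only then and sinks by $\Theta(\tau)$.

**Time Bounds.** In FSYNC, walks that remain in small neighborhoods spread exponentially, so they cannot remain there for more than $O(\Lambda)$ rounds. In the plane, such a neighborhood is almost radial and sinks at once. In SSYNC, a suitable convex function of $Z_t$ grows by $\Omega(\lambda^2\tau)$ per epoch.

## 5 Conclusion & Future Work

For $d\ge3$, the $\lambda$-contracting property alone does not guarantee a quadratic runtime. Under SSYNC with $\tau=0$, it guarantees no runtime bound in any dimension $d\ge2$.

Two questions remain. For SSYNC in the plane with $\tau>0$, the worst case lies between $\Omega(\Delta^2)$ and $O(\Delta^2/\tau)$ for fixed small $\lambda$. Moreover, our slow executions repeatedly give up edges, which GtC never does. It would be interesting to determine the worst case among protocols that preserve every edge.

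## A Proofs of Sections 2 and 3

### A.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* A gathered swarm stays gathered. Any other connected swarm is connected by its edges. An edge with a witness can be replaced by two shorter edges, so by induction the essential edges connect the swarm. After the round, both endpoints of an essential edge lie in its limit ball, whether they were active or not. Their distance is therefore at most $1$. ∎

*Proof of Lemma 3.* Let $c=0$, and let $r\ge\mathrm{diam}(Q)/2$ be the radius. The center of an SEB is a convex combination of at most $d+1$ boundary points. Thus $0=\sum_j\omega_jq_j$ with $q_j\in Q$ and $|q_j|=r$. For independent random signs $s_j$,
$$\mathbb E\Big|\sum_j s_j\omega_jq_j\Big|^2=r^2\sum_j\omega_j^2\ge\frac{r^2}{d+1}.$$
Fix signs that attain this bound, and let $y=\sum_{s_j=1}\omega_jq_j$. Then $-y=\sum_{s_j=-1}\omega_jq_j$. Both points lie in $Q$ because $0\in Q$, and $|2y|\ge\alpha\,\mathrm{diam}(Q)$. Scaling the segment $[-y,y]$ towards $p$ by the factor $\theta$ proves the lemma. ∎

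### A.2 Proof of Theorem 4

Let $c$ be the center of the SEB of $N_i(t)$. Robot $r_i$, located at $p$, uses the first rule that applies.

1. If $\mathrm{diam}_i(t)\le1/2$, it moves to $c$.
2. If its essential edges lead to exactly two positions $a,b$, and $|a-b|\ge\lambda\,\mathrm{diam}_i(t)$, it moves to $(a+b)/2$.
3. Otherwise, it moves to $(p+c)/2$.

This protocol is invariant and collapsing. Its targets are $\lambda$-centered by Lemma 3 and the condition in rule 2. Rule 1 is safe because the hull has diameter at most $1/2$. In rule 2, the target has distance $|b-p|/2\le1/2$ from $(p+a)/2$, and symmetrically for $b$. In rule 3, it has distance $|c-q|/2\le1/2$ from $(p+q)/2$ for every neighbor $q$. So all moves are safe.

Take a regular $n$-gon of radius $R\ge2$ with $n=\lceil R/\lambda\rceil$. As long as the radius lies in $[R/2,R]$, the sides have length at most $2\pi\lambda<1$ and are exactly the essential edges. Every local diameter lies in $(1/2,2]$. The two vertices adjacent to a robot have distance at least $R\sin(2\pi/n)\ge4R/n\ge2\lambda$.

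Hence rule 2 applies, and each round multiplies the radius by $\cos(2\pi/n)\ge1-2\pi^2/n^2$. Halving the radius takes at least $n^2/(4\pi^2)\ge\Delta^2/(16\pi^2\lambda^2)$ rounds.

For the second statement, place robots at the vertices and the centroid of a small regular simplex. Invariance forces the central robot to stay. After scaling, the vertices are the unit vectors of $\mathbb R^{d+1}$. If the centroid plus and minus $u$ lies in the simplex, every coordinate of $u$ has absolute value at most $1/(d+1)$. Therefore $\lambda\sqrt2\le2/\sqrt{d+1}$. ∎

### A.3 Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Apply (1) to $X_t$. No robot leaves the SEB, so $D(X_t)\ge0$. Independence gives $\mathbb E|Z_t|^2=2\,\mathbb E|X_t-o|^2$. The last statement follows from the definition of depth. ∎

*Proof of Lemma 7.* The two steps are independent and have mean zero. So (a) follows from (2) and Jensen's inequality.

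In (b), the two robots have distance at most $1/4+1/2+1/4$ at time $t$. They see each other and thus have distance at most $w$. If both are active, every neighbor of one is within $2w\le1$ of the other, so their neighborhoods agree. In either case, all four points lie in the hull of the neighborhood. ∎

### A.4 Proofs of Theorem 5 and Corollary 8

Consider a block of $2\lceil64/\lambda^2\rceil\le130/\lambda^2$ rounds after which the swarm has not gathered. Let $F(z)=|z|+|z|^2$. By convexity, no step decreases the conditional expectation of $F(Z_t)$.

**Claim.** *Conditioned on the walks down to time $t+2$, if $|Z_{t+2}|\le1/2$, then $\mathbb EF(Z_t)\ge F(Z_{t+2})+\lambda^2/64$.*

Let $w$ be as in Lemma 7 for round $t+1$. If $w>1/4$, this step alone increases the expectation of $|Z|^2$ by at least $(\lambda/8)^2$.

Otherwise, Lemma 7(b) and collapsing give $Z_{t+2}=0$ and $|Z_{t+1}|\le w$. We have $w>0$, since the swarm is connected and not gathered. By Lemma 7(a), $Z_{t+1}\ne0$ with probability at least $\lambda/2$.

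Condition on such an outcome. One of the two robots has local diameter greater than $1/4$ in round $t$, since otherwise collapsing would give $Z_{t+1}=0$. Hence
$$\lambda/8\le\mathbb E|Z_t-Z_{t+1}|\le\mathbb E|Z_t|+|Z_{t+1}|\le2\,\mathbb E|Z_t|.$$
Altogether, $\mathbb EF(Z_t)\ge\lambda^2/32$, which proves the claim.

Suppose that $\mathbb E|Z_{t_0}|^2<1/8$. Then $|Z_t|\le1/2$ with probability at least $1/2$ at every time of the block. Summing the claim over $\lceil64/\lambda^2\rceil$ pairs of rounds gives $\mathbb EF(Z_{t_0})\ge1/2$. This contradicts $\mathbb EF(Z_{t_0})<1/\sqrt8+1/8$.

By Lemma 6, the block decreases $R(t)^2$ by at least $1/16$. There are at most $8\Delta^2$ such blocks. ∎

*Proof of Corollary 8.* GtC moves from $p$ towards the center $c$ as far as all limit balls allow. The computations for rules 1 and 3 in A.2 show that it is collapsing and that its target is $x=(1-\beta)p+\beta c$ with $\beta\ge1/2$.

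Let $Y'$ be a random neighbor on the boundary of the local SEB with mean $c$, and let $r$ be the radius of this ball. If $r>0$, then
$$\mathbb E|Y'-x|\ge\mathbb E\langle Y'-x,Y'-c\rangle/r=r.$$
Take $Y=Y'$ with probability $\beta$ and $Y=p$ otherwise. Then (2) holds with $\lambda=1/2$, and the preceding proof applies. ∎

## B Details and Proofs of Section 4

The upper bounds use an observation of [4]:
$$\mathrm{diam}(t)>\tau\ \text{ implies }\ \mathrm{diam}_i(t)>\tau\text{ for all }i.\tag{3}$$
Indeed, if $\mathrm{diam}_i(t)\le\tau$, then no edge leaves $N_i(t)$, so $N_i(t)$ is the whole swarm.

### B.1 Proof of Theorem 9(b)

Put $\delta=\lambda^2/10^4$, $\gamma=\lambda^2\delta^2/4$ and $\varepsilon=\lambda^4/64$. A robot is *narrow* in a round if its local diameter is at most $\delta$, and *wide* otherwise.

Consider a block with $t_1-t_0\ge3$ and $\mathrm{diam}(t_1)>1$, and write $R=R(t_0)\in[1/2,\Delta]$. Suppose that a robot ends the block at a point $o$ with $D(o)<\varepsilon\gamma$. We show that then $t_1-t_0=O(\Lambda)$ and $d\ne2$. By Lemma 6, it follows that $R(t)^2$ decreases by $\varepsilon\gamma$ every $O(\Lambda)$ rounds, and every three rounds in the plane. This proves the theorem.

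**The walk stays in a cluster.** A step from a wide robot has variance at least $\gamma$. The expected variances of all steps sum to at most $D(o)$. Hence the walk makes such a step with probability less than $\varepsilon$.

Let $A_t$ be the event that the steps in rounds $t_1-1,\dots,t$ all start from narrow robots. By Lemma 7(b) and backward induction, all walks in $A_t$ use the same neighborhood $C_t$ in round $t$. Let $w_t\le\delta$ be its diameter at time $t$.

Every narrow robot of $C_t$ has neighborhood $C_t$. Since the swarm is connected and larger than $C_t$, some robot of $C_t$ is wide in round $t$.

**The cluster is not too small.** A move of length $m$ ends at the midpoint of a segment of length at least $\lambda m$ within the viewing range. Thus $m^2(1+\lambda^2/4)\le(1+\tau)^2$, which gives $m\le1+\tau-\lambda^2/10$.

Take a walk in $A_t$, where $t\le t_1-2$. Let it be on $r_k$ at time $t+2$ and on $r_j$ at time $t+1$. For every $r_a\in C_t$,
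$$|p_k(t+1)-p_a(t)|\le|p_k(t+1)-p_j(t+1)|+|p_j(t+1)-p_a(t)|\le2\delta.$$
So $r_k$ sees $r_a$ at time $t+1$. Hence $C_t\subseteq C_{t+1}$ as sets of robots.

For $t_0<t<t_1$, the set $C_t$ therefore contains a robot that was wide in round $t-1$. By (1), this robot has depth at least $\gamma$ at time $t$. On the other hand, $\Pr(A_t)\ge1/2$ and $\mathbb E\,D(X_{t+1})<\varepsilon\gamma$, so the hull of $C_t$ contains a point of depth at most $\gamma/2$. Since $D$ is $2R$-Lipschitz in the ball, we obtain together with (3)
$$w_t\ge\max\{\tau,\gamma/(4R)\}\qquad(t_0<t<t_1).\tag{4}$$

**The walks spread exponentially.** Let $E_t$ be the event that both walks satisfy $A_t$. Define
$$S_t=\mathbb E\big[|Z_t|^2\mathbf 1_{E_t}\big],\qquad S_t^-=\mathbb E\big[|Z_{t+1}|^2\mathbf 1_{E_t}\big].$$
The event $E_t$ is determined by the walks down to time $t+1$. On it, $|Z_{t+1}|\le w_t$, and the two steps have total variance at least $\lambda^2w_t^2/2$. Consequently,
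$$S_t\ge(1+\lambda^2/2)S_t^-\qquad\text{and}\qquad S_t\ge\lambda^2w_t^2/4.$$
Moreover, $S^-_{t-1}\ge S_t-2\varepsilon w_t^2\ge(1-\lambda^2/8)S_t$. Together, these give $S_{t-1}\ge(1+\lambda^2/4)S_t$. We have $S_{t_0}\le1$, and (4) bounds $S_{t_1-1}$ from below. Thus $t_1-t_0=O(\Lambda)$.

**The planar case.** Let $d=2$ and $t=t_1-2$. Let $z$ be the center of the SEB and $e=(o-z)/|o-z|$. We call $e$ vertical and define the *drop* of a point as $u(x)=R-\langle x-z,e\rangle$. The drop is affine and nonnegative in the ball, and $u(o)<\varepsilon\gamma/R\le\delta$.

The robots of $C_t\subseteq C_{t+1}$ lie within $\delta$ of $o$ at time $t+1$, and within $2\delta$ of $o$ at time $t$. Let $r_a\in C_t$ be wide in round $t$, with target $x$ and random point $Y$ as in (2). It sees a robot outside $C_t$, and all such robots are farther than $1-\delta$ from it. Hence $\mathbb E|Y-x|\ge\lambda(1-\delta)/2$.

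The vertical part of $Y-x$ has expected absolute value at most $2u(x)\le4\delta$. The horizontal part has mean zero, so its positive part has expectation at least $0.245\lambda$. Outcomes in $C_t$ contribute at most $3\delta$ to this expectation, and $|Y-x|\le2$ always holds. Thus, with probability at least $\lambda/10$, the point $Y$ belongs to a robot outside $C_t$ and to the right of $x$.

Since $\mathbb E\,u(Y)\le2\delta$, one such robot $r_b$ has drop at most $20\delta/\lambda=\lambda/500$. The drop of $r_a$ is at most $3\delta$. At time $t$, the vector $p_b-p_a$ therefore has vertical part at most $\lambda/500$ in absolute value and horizontal part at least $0.99$.

Now let $r_k\in C_t$ be narrow. It does not see $r_b$, but $r_a$ does. Hence
$$2\langle p_k-p_a,\;p_b-p_a\rangle<|p_k-p_a|^2\le\delta w_t.$$
It follows that $r_k$ is at most $\lambda w_t/100$ to the right of $r_a$. The same argument applies to the left. This holds for every narrow and every wide robot of $C_t$, and both types occur. So $C_t$ has horizontal extent at most $\lambda w_t/50$.

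By (2) and (4), the vertical step of the walk in round $t$ has expected length at least
$$\Pr(A_t)\Big(\frac{\lambda w_t}2-\frac{\lambda w_t}{50}\Big)\ge\frac{\lambda\gamma}{20R}.$$
This length is also at most $\mathbb E\,u(X_t)+\mathbb E\,u(X_{t+1})=2u(o)<2\varepsilon\gamma/R$. This contradicts the choice of $\varepsilon$. ∎

### B.2 Proof of Theorem 10(b)

Let $f(z)=|z|-\tau\ln(1+|z|/\tau)$. Its Hessian has the eigenvalues $\tau/(|z|+\tau)^2$ and $1/(|z|+\tau)$, and the first is the smaller one. With $q=|h|/(|z|+\tau)$, Taylor's formula gives
$$f(z+h)-f(z)-\langle\nabla f(z),h\rangle\ge\tau\int_0^1\frac{(1-s)q^2}{(1+sq)^2}\,ds=\tau\,\psi(q).$$
Here $\psi(q)=q-\ln(1+q)$ is convex, increasing and at least $q^2/(2+2q)$.

Take a block of $k=\lceil60/(\lambda^2\tau)\rceil$ epochs after which the diameter exceeds $\tau$. Consider a round as in Lemma 7 with $|Z_{t+1}|\le1/2$. We have $w>\tau$ by (3). We also have $w\ge|Z_{t+1}|/2$, either because $w>1/4$ or by Lemma 7(b). So $|Z_{t+1}|+\tau\le3w$. By Lemma 7(a) and Jensen's inequality, this round increases the conditional expectation of $f(Z)$ by at least $\tau\psi(\lambda/6)\ge\tau\lambda^2/84$. No round decreases it.

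Suppose that $\mathbb E|Z_{t_0}|^2<1/8$. By Doob's maximal inequality, $|Z_t|\le1/2$ throughout the block with probability at least $1/2$. A walk meets an active robot in every epoch. Thus
$$\mathbb Ef(Z_{t_0})\ge k\tau\lambda^2/168>1/\sqrt8,$$
which contradicts $f(z)\le|z|$. By Lemma 6, the block decreases $R(t)^2$ by at least $1/16$, so there are at most $8\Delta^2$ such blocks. ∎

### B.3 Proof of Lemma 12

**A default protocol.** Let $N^1$ be the set of robots within distance $1$ of the observer. If $N^1$ has diameter greater than $1/2$, the robot moves halfway to the center of the SEB of $N^1$. This is safe as in A.2. By Lemma 3, the target bisects a segment of length $\alpha/4$. Local diameters are at most $10/3$, so the target is $3\alpha/40$-centered.

Otherwise, the robot moves one eighth of the way to the center of the SEB of its whole neighborhood. This target is $\alpha/8$-centered. The move is safe because it is shorter than $1/4$ and all edges of the robot have length at most $1/2$. Finally, $3\alpha/40\ge1/(40\sqrt d)$.

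**Perturbing the scripts.** We perturb the initial positions. In each move, we also shift a small weight $s$ between the robots $r_a,r_b$ of (S1). All positions depend continuously on these finitely many parameters. Our conditions are strict inequalities, and a sufficiently small perturbation creates no new neighbor and no new edge. So every sufficiently small perturbation of a script is a script. Its moves are $\lambda$-centered by (S1) and safe by (S2).

We fix the parameters one at a time, in chronological order and script after script. Let $P$ be the finite set of points occupied so far. We maintain three properties:

- every initial position and every target is a new point;
- different pairs of points in $P$ have different distances;
- no two nonzero differences of points in $P$ are perpendicular.

The next point has the form $x+sv$. For a target, $v=p_a-p_b$, so $v$ is perpendicular to no nonzero difference in $P$. For an initial position, we choose $v$ with this property. Each possible violation is then a linear or quadratic equation in $s$ with nonzero leading coefficient. Only finitely many values of $s$ are excluded.

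**The protocol.** If a snapshot is the image of a scripted snapshot under an isometry that matches the observers, the robot moves to the image of the scripted target. Otherwise, it uses the default protocol.

It remains to show that this is well defined. Let an isometry match two scripted snapshots and their observers. Since distances in $P$ are distinct, it maps every pair of points of the snapshot to itself. If there are at least three points, it fixes all of them.

With two points, it could swap them. Both robots would then move while seeing only this pair of points. They cannot do so in the same round, because the swarm is connected. They cannot do so in different rounds, because a vacated point is never occupied again.

Hence the isometry fixes the snapshot pointwise. Each point is the start of at most one scripted move, so the two moves are the same, and the isometry fixes the target. ∎

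### B.4 Proof of Theorem 10(c)

Let $u_1,u_2,u_3$ be coplanar unit vectors at angles of $120^\circ$. Place a robot $b$ at the origin. For each $k$, place two robots at distance $10^{-4}$ from $0.99u_k$, on the line in this plane perpendicular to $u_k$. Each pair will remain on its initial segment.

Let $\{g,h\}$ be pair $k$, and suppose that $h$ is to be activated. Let $e$ be the unit vector at angle $0.001$ to $-u_k$, tilted away from $h$. For sufficiently small $\sigma>0$, the point $q=g+(1-\sigma)e$ satisfies $|q-g|<1<|q-h|$. It lies within $0.002$ of $-0.01u_k$ and thus within $0.99$ of the other four robots.

Robot $b$ walks straight from the origin to $q$ in small steps. Along this segment, its distances to $g$ and to the other pairs are bounded away from $1$. So (S2) holds for these edges if the steps are short enough. For $h$, either $g$ is a witness or $h$ is no farther from $b$ than $g$ is. Each target is a combination of $g$ and one robot from each other pair, with weights at least $0.3$. This gives (S1).

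Now $h$ sees only $g$ and moves to the midpoint of the pair. Then $b$ walks back. We repeat this for all six robots, any finite number of times. Each repetition activates every robot, and the diameter remains above $1.7$. Lemma 12 completes the proof. ∎

### B.5 The Scaffold

Every $\lambda$-contracting protocol needs $\Omega(\Delta^2)$ synchronous rounds on a regular polygon, as in [4, 6]. Indeed, invariance keeps the polygon regular, and by (1) its squared radius decreases by at most $(1+\tau)^2$ per round. This gives the planar lower bound in the table. Applied to the default protocol, it also lets us assume in Theorems 9(a) and 10(a) that $\tau$ is below a sufficiently small absolute constant.

By Lemma 12, it suffices to construct a slow script in $\mathbb R^3$ for every sufficiently large integer $R$. All robots start on the sphere of radius $R$ around the origin, and $\Delta=\Theta(R)$. We identify robots with their current positions.

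**Sites and net.** The *sites* are a maximal set of points on the sphere with pairwise distances at least $10$. The ray from the origin through a site is its *axis*. Near a site, *horizontal coordinates* are planar coordinates perpendicular to the axis and centered on it.

The *net robots* occupy a maximal set of points on the sphere that have distance at least $1.2$ from all axes and at least $0.01$ from each other. Each net robot will stay on its ray from the origin.

Every site also has *cluster robots*, which stay within $0.04$ of its axis, and tethers and possibly helpers, which stay at distance at least $0.94$ from it. All robots outside the clusters are called *outer*.

**Layers.** Cluster robots have layer $1$, tethers layer $2$ and helpers layer $3$. Net robots initially within $1/2$ of the point $(1,0)$ of a site also have layer $3$. Any other net robot has layer $3$ plus its hop distance from those, where hops join net robots at initial distance at most $1/2$.

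From any net robot, one can walk towards the nearest site and then around its hole to $(1.2,0)$. This curve has length less than $14$ and stays within $0.01$ of the net. Hence the layers are bounded by an absolute constant $K$. The net itself is connected, since the sphere without the holes is connected.

Define $c_K=0$, $c_{k-1}=100(c_k+1)$, $M=c_0$ and $B_k=M-c_k$. Then $0=B_0<B_1<\dots<B_K=M$ and
$$B_k=0.01B_{k-1}+0.99M+1.\tag{5}$$

We measure depth in a ball of radius $\rho$ around the origin. Initially $\rho=R$. We lower $\rho$ over time and end the script before it falls below $0.99R$. We maintain the following invariant.

> **(I)** A robot of layer $k$ has depth in $[0,B_k]$.

Under (I), the robots in a region of constant size lie within $O(1/R)$ of a plane. We compute in that plane and suppress this error when there is a constant margin. Near an axis, the squared distance of two robots is their squared horizontal distance plus $O(1/R^2)$. Net robots keep distance at least $1.18$ from the axes, so they never see a cluster.

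Put $\mu=0.01$. A *parent* of a robot is a robot of smaller layer at distance less than $1$.

**Lemma 13.** *Assume (I). Let an outer robot of layer $k$ have a parent. For a net robot, let $\ell$ be its ray. Otherwise, let $\ell$ be a line parallel to the nearby axis, within $0.03$ of the robot and at least $0.94$ from the axis. Then the robot has a move to a point of $\ell$ with depth in $[\mu,B_k]$. This move satisfies (S1) for $\lambda\le0.01$, and (S2) for all edges to outer robots.*

We call this a *standard move*.

*Proof.* Project along $\ell$. Use coordinates centered on $\ell$ whose first direction points away from the nearest site. The points $(0.9,0)$ and $(-0.13,\pm0.93)$ are farther than $1.2$ from all axes. So there are net robots $a_1,a_2,a_3$ within $0.01$ of them. They are at distance less than $1$ from the moving robot, and their projected triangle contains the disc of radius $0.1$ around $\ell$.

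Give weight $0.01$ to the parent and to each $a_j$. Distribute the remaining weight over the $a_j$ so that the result lies on $\ell$. This is possible because it requires a point of the triangle within $0.05$ of $\ell$.

Two of the $a_j$ are at least $1.8$ apart. This gives (S1) and a variance of at least $0.01\cdot1.8^2/2\ge\mu$. The variance is at most $1$, since all weighted robots are within distance $1$ of the moving robot. The depth bounds follow from (1) and (5).

The move is shorter than $0.04$, so (S2) holds for edges of length at most $0.9$. The midpoint of a longer edge between outer robots has distance at least $\sqrt{0.94^2-0.25}>0.79$ from the axes. It is therefore within $0.42$ of a net robot, which is a witness. ∎

### B.6 Proof of Theorem 9(a)

Put
$$W=\frac{\mu}{10(M+1)},\qquad\lambda_0=\frac W2,\qquad w_j=0.8^jW,\qquad s=\frac{W^2}{4\cdot0.64}.$$
Let $L$ be maximal with $w_{L+1}^2\ge5\tau+1/R$. For small $\tau$ and large $R$, we have $L=\Omega(\Lambda)$ and $w_{L+1}\le s/10$.

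Each site has cluster robots $v,h_+,h_-$, tethers $b_\pm$ and helpers $c_\pm$. Robot $v$ stays on the axis. All sites cycle in lockstep through the *closed* states $0,\dots,L$ and one *open* state, starting in state $0$. The horizontal positions are as follows, where $e_\pm=(\sqrt3/2,\pm1/2)$.

| State | $h_\pm$ | $b_\pm$ | $c_\pm$ |
|---|---|---|---|
| closed, $j$ | $(0,\pm w_j)$ | $(\pm(1-w_j^2/4),0)$ | $1.02\,e_\pm$ |
| open | $(0,\pm w_{L+1})$ | $(\pm(1-s),0)$ | $(1-s/2)\,e_\pm$ |

In addition to (I), the robots $h_\pm$ have depth $0$ at the start of every round.

**Outer robots and $v$.** Outer robots make standard moves in every round. The parent of a tether is $v$, and the parent of a robot of layer $3$ is $b_+$. Robot $v$ moves to $(b_++b_-+h_++h_-)/4$. This point is on the axis and satisfies (S1). Its depth lies between $\mu$ and $M/2+1\le B_1$.

**The robots $h_\pm$ in a closed state.** Their squared distance to a tether is at least
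$$(1-w_j^2/4)^2+w_j^2\ge1+w_j^2/2>(1+\tau)^2.$$
So they see only the cluster, whose diameter is $2w_j+O(1/R)$. Robot $h_\pm$ moves to $0.9h_\pm+0.1h_\mp$. This satisfies (S1), has horizontal position $(0,\pm w_{j+1})$ and has depth exactly $0.36w_j^2\le\mu$.

**The robots $h_\pm$ in the open state.** Now $b_-,c_+,c_-$ are at distance less than $1$ from $h_\pm$. For $\theta\in[10W,1]$, choose $y$ in the triangle $b_-c_+c_-$ so that $x(\theta)=(1-\theta)h_\pm+\theta y$ has horizontal position $(0,\pm W)$.

The point $y$ has horizontal position $(0,y_2)$ with $|y_2|\le W/\theta\le0.1$. Its barycentric coordinates are therefore at least $0.1$. Hence $c_+$ and $c_-$ have weight at least $W$ in $x(\theta)$, which gives (S1) for $\lambda\le\lambda_0$.

By (1), $D(x(10W))\le10W(M+1)=\mu$ and $D(x(1))\ge0.8^2$. By continuity, some $x(\theta)$ has depth exactly $\mu$. The robot moves there.

**The invariant.** After a round, all robots $h_\pm$ have the same depth, which is at most $\mu$. All other robots have depth at least $\mu$. We lower $\rho^2$ by the depth of $h_\pm$. This preserves (I) and returns $h_\pm$ to depth $0$.

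**Safety.** Edges and moves inside a cluster are tiny, so (S2) holds for these edges. By Lemma 13, only edges between a cluster and its tethers and helpers remain.

- *The edges $vb_\pm$.* Let $1-\sigma$ be the horizontal length, so $\sigma\ge1/(4R)$. In the next state, the corresponding value is at least $0.64\sigma$. Both targets therefore have horizontal distance at most $1/2-0.14\sigma$ from the midpoint. The vertical error of $O(1/R^2)$ in the squared distance is negligible.
- *Edges between $h_\pm$ and a tether.* They exist only in the open state. Robot $v$ is a witness, because its squared distance to the tether is smaller by $w_{L+1}^2-O(1/R^2)>0$.
- *Edges between the cluster and a helper.* They also exist only in the open state, and have length at least $1-0.6s$. Robot $b_+$ is within $1-0.9s+O(1/R)$ of each cluster robot and within $0.6$ of both helpers. So it is a witness.

A cycle has $L+2$ rounds and lowers $\rho^2$ by at most $\mu+W^2<1$. The script can therefore run for $\lfloor R^2/100\rfloor$ cycles. These are $\Omega(\Delta^2\Lambda)$ rounds, during which the diameter exceeds $R$. ∎

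### B.7 Proof of Theorem 10(a)

Let $R\ge1/\tau^2$, so that errors of $O(1/R)$ are negligible compared to $\tau$. Put $\nu=100(M+1)\tau$. Since $\tau$ is small, $10^4\nu\le1/4$, and in particular $\nu\le\mu$.

Each site has two cluster robots $g,h$ and one tether $b$. The script consists of phases. At the start of each phase:

- $g$ has depth $0$ and is within $0.01$ of the axis;
- $h$ has depth at most $\nu$ and is within $O(\tau)$ of $g$;
- $b$ has horizontal position $(0.95,0)$.

Initially, $g$ is on the axis and $h$ is at distance $\tau$ from it.

**Moving the tether.** The tether *travels* by standard moves of horizontal length at most $\tau/4$. It follows the circle of radius $0.95$ around the axis. To reach a point at horizontal distance $1-\tau$ from a cluster robot, it leaves the circle along the ray from that robot. It later returns the same way.

Thus a nearest cluster robot is always within $1-\tau+O(1/R)$ of $b$ and serves as its parent. Every step stays in the interior of the limit ball of such an edge. If the other cluster robot is strictly farther away, the nearest one is a witness. So (S2) holds.

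**A phase.** First, all net robots make a standard move. The parent for layer $3$ is $b$. Then every site executes the following steps, one robot at a time. The parameter $\kappa$ is specified below.

1. Choose a horizontal unit vector $e$ such that the horizontal position of $g$ is a nonpositive multiple of $e$. The tether travels to $0.95e$, and $h$ moves to $h'=0.98h+0.02b$. The horizontal part of $h'-g$ has length in $[0.018,0.02]$ and direction $e'=e+O(\tau)$.
2. The tether travels to the horizontal position of $g-(1-\tau)e'$. Then $h$ approaches $g$ until it reaches $h''=g+2\kappa(h'-g)$. Each of its moves multiplies their distance by a factor in $[1/4,1/2]$.
3. The tether travels to the horizontal position of $h''+(1-\tau)e'$. Then $g$ moves to $(g+h'')/2$.
4. The tether returns to $(0.95,0)$.

**The choice of $\kappa$.** By (1), $0\le D(h')\le0.02M+2\le B_1$. The point $g+\kappa(h'-g)$ has depth
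$$\varphi(\kappa)=\kappa D(h')+\kappa(1-\kappa)|h'-g|^2,$$
which lies in $[0,B_1]$ for $0\le\kappa\le1$. We have $\varphi(100\tau)\le\nu$ and $\varphi(10^4\nu)\ge\nu$. Choose $\kappa\in[100\tau,10^4\nu]$ with $\varphi(\kappa)=\nu$. Since $2\kappa\le1/2$, step 2 is feasible.

**The moves are valid.** The move of $h$ in step 1 is short and directed towards $b$, so it satisfies (S2). The weights of $h$ and $b$ give (S1).

Whenever $h$ moves in step 2, or $g$ in step 3, its distance to $b$ is at least
$$1-\tau+2\kappa\cdot0.018\ge1+2.6\tau.$$
So it sees only the other cluster robot. Both robots have weight at least $1/4$, and their edge is short. Hence (S1) and (S2) hold.

**The invariant.** At the end of the phase, $g$ has depth exactly $\nu$. The function $\varphi$ is concave, increasing on $[0,1/2]$ and vanishes at $0$. So $h$ has depth $\varphi(2\kappa)\in[\nu,2\nu]$. Every outer robot has made a standard move and has depth at least $\mu\ge\nu$. We lower $\rho^2$ by $\nu$, which restores all conditions on the depths.

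The distance of $g$ and $h$ is now at most $\kappa=O(\tau)$. Horizontally, $g$ has moved by $O(\tau)$ in direction $e'$. This brings it closer to the axis if it was more than $0.005$ away. So it remains within $0.01$ of the axis.

Every phase activates every robot, and the script can run for $\lfloor R^2/(100\nu)\rfloor$ phases. The diameter therefore exceeds $R$ for $\Omega(\Delta^2/\tau)$ epochs. ∎
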